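\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{o_{\PP}(1)}
\newcommand{\Op}{O_{\PP}(1)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Linear Feedback Controls Approximate Nonlinear Ones for the Stochastic Navier-Stokes Equation in 2D}
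\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the 2D stochastic Navier-Stokes equation in a smooth bounded domain, with noise that is Lipschitz in $L^2$, $H^1$ and $H^2$ and a deterministic nonzero initial velocity in the domain of the Stokes operator. We prove that every non-exploding, locally Lipschitz feedback, possibly time and path dependent, is a limit of time independent \emph{linear} feedbacks of finite rank. Both the velocity and the control force converge in probability, uniformly on $[0,T]$. The ranks and the gains are not bounded. As a result, linear feedbacks give the same infimum of the cost $J(\phi)=\E\sup_{t\le T}\varphi(\LL[t,u_\phi(t),\phi(t)])$, $\varphi(x)=(\log(1+x))^{1-\epsilon}$, as all continuous adapted controls when $\LL$ is continuous and bounded. For $\LL$ of polynomial growth the same holds under a bound on the force, imposed by a saturation that acts with arbitrarily small probability. These conclusions fail for the stochastic Stokes equation.
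\end{abstract}

\section{Introduction}

We study feedback control of the stochastic Navier-Stokes equation (SNSE)
\begin{align}
\label{snse}
du+(u\cdot\nabla u+\nabla p-\nu\Delta u)\,dt&=\phi\,dt+g(t,u)\,d\WW,\nonumber\\
\nabla\cdot u&=0,\\
u(0)&=u_0,\nonumber
\end{align}
in a smooth bounded domain $\OO\subset\R^2$, with $u=0$ on $\partial\OO$. Here $u$ is the velocity, $p$ the pressure, $\nu>0$ the viscosity and $\WW$ a cylindrical Brownian motion. The control is the force $\phi$, which acts in a given nonempty open set $G\subset\OO$.

Optimal controls for the SNSE were obtained through the martingale problem by Sritharan \cite{Sr}, and within prescribed classes of feedbacks by Lisei \cite{L}. U\u{g}urlu \cite{U} proposed a cost that measures the worst moment of the path,
\begin{equation}
\label{cost}
J(\phi)=\E\sup_{t\in[0,T]}\varphi\big(\LL[t,u_\phi(t),\phi(t)]\big),\qquad \varphi(x)=(\log(1+x))^{1-\epsilon},\quad 0<\epsilon<1.
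\end{equation}
Using the logarithmic moment bound of \cite{KUZ}, that paper shows that $J$ is continuous on a class of \emph{linear} feedbacks, and hence has a minimizer on compact subsets of this class. This leaves open how good such a minimizer can be. The equation is nonlinear and the cost is not quadratic. Dynamic programming leads to nonlinear feedbacks already for integral costs \cite{DD,GSS,MSS}, and in the deterministic theory near a steady state the linear feedback is only the first term in an expansion of the optimal one \cite{BKP}. For the cost \eqref{cost}, a good controller should moreover know the time and remember the running maximum. We therefore ask: \emph{how much is lost by allowing only linear feedbacks?}

We show that nothing is lost if the gain is not restricted. We assume that $u_0$ is a deterministic nonzero element of the domain of the Stokes operator and that $g$ satisfies the conditions of \cite{KUZ}. Theorem~\ref{main} states that feedbacks $\phi=Ku$, with $K$ a constant operator of finite rank, reproduce any non-exploding, locally Lipschitz, path dependent feedback to any accuracy. The force is reproduced along with the velocity, so the approximation needs no extra control effort in the limit. Theorem~\ref{value} deduces that such feedbacks reach the infimum of $J$ over all continuous adapted controls if $\LL$ is bounded, and that their saturations reach the infimum over controls of a given size if $\LL$ grows polynomially. The advection term is responsible for this, since for the Stokes equation there is a strict gap (Proposition~\ref{sharp}). We know of no earlier result of this kind for the SNSE.

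The proof lets the flow do the computing. A linear feedback can write a number into the amplitude of a very weak wave packet in $G$, and can read it back. The large scale flow shifts the phase of the packet at a rate proportional to the local velocity, and this produces the \emph{product} of two linear functionals of $u$. Other packets serve as memory. Multiplicative noise can corrupt an amplitude by a relative error of order one however weak the packet is, so each number is stored in a rapidly winding phase.

Several of these ideas have precedents. Agrachev and Sarychev \cite{AS} use the advection term to generate new directions from open loop controls, and Tao \cite{T} builds circuits out of quadratic interactions in an averaged Navier-Stokes equation. In finite dimensions, linear or affine vector fields together with a few nonlinear ones are known to give universal interpolation or approximation \cite{CLT,DC,CD}. Those results use time dependent controls, have no noise, and concern the flow map rather than the applied force. Lemma~\ref{filter} adapts the argument of Boyd and Chua \cite{BC}. Protecting a number from noise by placing it on a long curve is a classical device of communication theory \cite{Sh}. Lemma~\ref{dp} is a standard dynamic programming argument, cf.\ \cite{BS,Kr}.

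Section 2 fixes the setting and the assumptions. Section 3 contains the theorems and their proofs. Three auxiliary lemmas are collected in Section 4.

\section{Functional Setting}

\subsection{Deterministic Framework}

Let $\VV_G=\{u\in C_c^\infty(G)^2:\nabla\cdot u=0\}$. We write $H$ and $V$ for the closures of $\VV_\OO$ in $L^2$ and $H^1$, and $H_G$ for the closure of $\VV_G$ in $H$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $\|u\|_V=\|\nabla u\|_{L^2}$. With $P_H$ the Leray projector, $A=-P_H\Delta$ has domain $\DD(A)=V\cap H^2$, and $B(u,v)=P_H(u\cdot\nabla v)$. We use $\langle B(u,v),w\rangle=-\langle B(u,w),v\rangle$ and the standard bounds (see \cite{CF})
\begin{equation}
\label{B1}
\|B(u,v)\|_H+\|B(v,u)\|_H\le C\|Au\|_H\|v\|_V,\qquad \|B(u,u)\|_{H^1}\le C\|Au\|_H^2 .
\end{equation}
We also need
\begin{equation}
\label{B2}
\|A^{1/8}B(u,u)\|_H\le C\|u\|_V\|Au\|_H .
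\end{equation}
Indeed, the right side bounds $u\cdot\nabla u$ in $W^{1,3/2}\subset H^{1/4}$, the projector $P_H$ is bounded on $H^{1/4}$, and $\DD(A^{1/8})=H\cap H^{1/4}$ by \cite{FM}. Finally, we put
\[
\|u\|_{\EE(t)}^2=\sup_{s\le t}\|u(s)\|_V^2+\int_0^t\|Au(s)\|_H^2\,ds .
\]

\subsection{Stochastic Framework}

We fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions. It carries a cylindrical $\{\mathcal F_t\}$-Brownian motion $\WW$ on a separable Hilbert space $U$. The filtration may be larger than the one generated by $\WW$.

For a path $\mu$ with values in $H$ or in a Euclidean space, $[\mu]$ is its H\"older seminorm of order $1/4$ on the time interval under consideration. For processes depending on an integer $N$, the symbols $\op$ and $\Op$ mean that the supremum of the norm over that interval tends to zero in probability, respectively is bounded in probability, as $N\to\infty$.

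\subsection{Conditions on the Noise}

As in \cite{KUZ}, for each $X\in\{H,V,\DD(A)\}$ the map $g:[0,T]\times X\to L_2(U,X)$ into the Hilbert-Schmidt operators is continuous, and
\begin{equation}
\label{noise}
\|g(t,u)\|_{L_2(U,X)}\le C(1+\|u\|_X),\qquad \|g(t,u)-g(t,v)\|_{L_2(U,X)}\le C\|u-v\|_X .
\end{equation}
No smallness or nondegeneracy is required. Additive noise with values in $\DD(A)$ and the linear noise $\sigma u\,dW$ are examples.

\subsection{Notion of Solution}

Throughout the paper,
\begin{equation}
\label{data}
u_0\in\DD(A)\setminus\{0\}\quad\text{is deterministic.}
\end{equation}
A \emph{control} is an adapted process $\phi$ with continuous paths in $H_G$. The set of controls is $\AAA$, and $\AAA_\rho$ consists of those with $\sup_t\|\phi(t)\|_H\le\rho$ a.s. By \cite{GZ} and localization, for each $\phi\in\AAA$ the equation
\begin{equation}
\label{eq}
du+(\nu Au+B(u,u))\,dt=\phi\,dt+g(t,u)\,d\WW,\qquad u(0)=u_0,
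\end{equation}
has a unique adapted solution $u_\phi$ with paths in $C([0,T];V)\cap L^2(0,T;\DD(A))$.

\begin{Definition}
\label{law}
A \emph{feedback law} is a map $F:C([0,T];H)\to C([0,T];H_G)$ such that for every $R$ there is $C_R$ with
\[
\|F(u)(t)-F(v)(t)\|_H\le C_R\sup_{s\le t}\|u(s)-v(s)\|_H,\qquad t\in[0,T],
\]
for all paths $u,v$ bounded by $R$ in $H$.
\end{Definition}

A map $F:H\to H_G$ that is Lipschitz on bounded sets is regarded as the law $F(u)(t)=F(u(t))$. A bounded, globally Lipschitz law is a lower order term in the drift, and the construction of \cite{GZ} solves \eqref{eq} with $\phi=F(u)$ on $[0,T]$. For a general law, truncation gives a unique maximal solution $u_F$, which continues as long as $\|u_F\|_H$ stays bounded. We write $\phi_F=F(u_F)$, and $\Omega_F$ for the event that $u_F$ exists on the closed interval $[0,T]$. The law is \emph{non-exploding} if $\PP(\Omega_F)=1$. By the energy estimate, laws of linear growth are non-exploding.

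\begin{Definition}
A \emph{sensor} is a functional $m(u)=\langle u,h\rangle$ with $h\in C_c^\infty(\OO)^2$. The class $\UU$ of \emph{linear feedbacks} consists of the finite sums
\[
Ku=\sum_j m_j(u)\,b_j,\qquad m_j\text{ sensors},\quad b_j\in\VV_G .
\]
\end{Definition}

These operators are deterministic, independent of time, and bounded on $H$ and on $V$.

\section{Main Result}

Let $\LL:[0,T]\times V\times H\to[0,\infty)$ be continuous and satisfy
\begin{equation}
\label{growth}
\LL[t,u,\phi]\le C(1+\|u\|_V+\|\phi\|_H)^{C}.
\end{equation}
This covers the Lipschitz integrands of \cite{U} that are continuous in time, as well as the vorticity cost $\|\nabla\times u\|_{L^2}^2+\|\phi\|_H^2$ of Abergel and Temam \cite{AT}. Define $J$ by \eqref{cost}, and put $J(F)=J(\phi_F)$ for a non-exploding law $F$. Let $S_\rho$ be the radial projection of $H$ onto its closed ball of radius $\rho$.

\begin{Theorem}
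\label{main}
Assume \eqref{noise} and \eqref{data}. For every non-exploding feedback law $F$ there are $K_n\in\UU$ such that
\[
\|u_{K_n}-u_F\|_{\EE(T)}+\sup_{t\in[0,T]}\|K_nu_{K_n}(t)-\phi_F(t)\|_H\to0\quad\text{in probability.}
\]
\end{Theorem}

\begin{Theorem}
\label{value}
Assume \eqref{noise} and \eqref{data}, and let $\LL\ge0$ be continuous.
\begin{enumerate}
\item If $\LL$ is bounded, then $\displaystyle\inf_{K\in\UU}J(K)=\inf_{\phi\in\AAA}J(\phi)$.
\item If $\LL$ satisfies \eqref{growth}, then for every $\rho>0$
\[
\inf_{K\in\UU}J(S_\rho\circ K)=\inf_{\phi\in\AAA_\rho}J(\phi).
\]
There is a minimizing sequence with $\PP(\sup_t\|K_nu_{K_n}(t)\|_H<\rho)\to1$, so that the saturation acts with probability tending to zero.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Some condition like \eqref{data} is needed in Theorem~\ref{main}. If $u_0=0$ and $g(t,0)=0$, every linear feedback leaves the fluid at rest. If $u_0$ takes two opposite values at random, $Ku_0$ cannot approximate a nonzero constant force at $t=0$. We obtain no bound on the rank or the norm of $K_n$. The saturation in the second part of Theorem~\ref{value} serves to control the cost on the rare event where the approximation fails. We do not know whether the first part holds for unbounded $\LL$.
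\end{Remark}

We prove Theorem~\ref{main} by simplifying the law in four steps. The following notion allows each step to be checked along a single solution.

\begin{Definition}
\label{imit}
Let $F,F'$ be feedback laws, $R>\|u_0\|_V$ and $0<\delta<1$. For $u=u_{F'}$ put
\begin{gather*}
D(t)=\|F'(u)(t)-F(u)(t)\|_H,\\
\tau=T\wedge\inf\{t:\|u\|_{\EE(t)}\ge R\ \text{ or }\ D(t)\ge\delta\}.
\end{gather*}
We call $F'$ an \emph{$(R,\delta)$-imitation} of $F$ if $\PP(D(\tau)\ge\delta)\le\delta$. A class of laws \emph{imitates} $F$ if it contains an $(R,\delta)$-imitation of $F$ for all such $R$ and $\delta$.
\end{Definition}

Before time $\tau$ the force is bounded in $H$ by a constant depending only on $F$ and $R$. By \eqref{B1}, the drift in \eqref{eq} is then bounded in $L^2(0,\tau;H)$, while $g(t,u)$ is bounded in $L_2(U,H)$. The Burkholder-Davis-Gundy (BDG) inequality and Kolmogorov's criterion give, on $[0,\tau]$,
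\begin{equation}
\label{holder}
\E[u]\le C(F,R),\qquad\text{uniformly in $F'$ and $\delta$.}
\end{equation}

For two laws, define the random variable
\[
\Theta(F,F')=1\wedge\Big(\|u_F-u_{F'}\|_{\EE(T)}+\sup_t\|\phi_F-\phi_{F'}\|_H\Big)
\]
on $\Omega_F\cap\Omega_{F'}$, and set $\Theta(F,F')=1$ elsewhere. It satisfies the triangle inequality.

\begin{Lemma}
\label{transfer}
If a class $\mathcal C$ imitates $F$, then $\inf_{F'\in\mathcal C}\E\Theta(F',F_*)\le\E\Theta(F,F_*)$ for every feedback law $F_*$.
\end{Lemma}

\begin{proof}
Fix $R$ and let $\Omega_R=\Omega_F\cap\{\|u_F\|_{\EE(T)}\le R-1\}$. Let $F_\delta\in\mathcal C$ be an $(R,\delta)$-imitation, and let $\sigma$ be the minimum of its time $\tau$ and the first time that $\|u_F\|_{\EE(t)}$ reaches $R$. By Lemma~\ref{stab}, $\|u_{F_\delta}-u_F\|_{\EE(\sigma)}\to0$ in probability as $\delta\to0$. On $\Omega_R$ we have $\sigma=\tau$. Hence on $\Omega_R$, apart from an event of probability $o(1)$, we have $\|u_{F_\delta}\|_{\EE(\tau)}<R$ and $D(\tau)<\delta$, which forces $\tau=T$. In that case
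\[
\sup_t\|\phi_{F_\delta}-\phi_F\|_H\le\delta+C(F,R)\|u_{F_\delta}-u_F\|_{\EE(T)} .
\]
Thus $\mathbf 1_{\Omega_R}\Theta(F_\delta,F)\to0$ in probability, and
\[
\limsup_{\delta\to0}\E\Theta(F_\delta,F_*)\le\E\big(\mathbf 1_{\Omega_R}\Theta(F,F_*)\big)+\PP(\Omega_R^c).
\]
As $R\to\infty$ we have $\Omega_R\uparrow\Omega_F$, and the right side tends to $\E\Theta(F,F_*)$.
\end{proof}

The first step reduces the dependence on the past to finitely many numbers. Let $\mathcal C_1$ be the class of laws
\begin{equation}
\label{C1}
F(u)(t)=Ku(t)+Q(z(t)),\qquad \dot z=Lz+Mu,\quad z(0)=0,
\end{equation}
where $K\in\UU$, $L$ is a $d\times d$ matrix for some $d$, $M:H\to\R^d$ is a vector of sensors, and $Q$ is a polynomial on $\R^d$ with coefficients in $\VV_G$ and $Q(0)=0$.

\begin{Lemma}
\label{filter}
The class $\mathcal C_1$ imitates every feedback law $F$.
\end{Lemma}

\begin{proof}
Fix $R,\delta$. Let $\mathcal X$ be the set of paths with $u(0)=u_0$, $\sup_t\|u\|_V\le R$ and $[u]\le R'$. It is compact in $C([0,T];H)$. By \eqref{holder}, we may choose $R'$ so that $u_{F'}(\cdot\wedge\tau)\in\mathcal X$ with probability at least $1-\delta$, for every $F'$. It suffices to find $F'\in\mathcal C_1$ with $\|F'(u)(t)-F(u)(t)\|_H<\delta$ on $[0,T]\times\mathcal X$.

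The map $(t,u)\mapsto F(u)(t)$ is continuous on this compact set. So it is within $\delta/2$ of its projection onto the span of finitely many orthonormal $b_j\in\VV_G$. The numbers $c_j=\langle F(u)(0),b_j\rangle$ do not depend on $u\in\mathcal X$. Choose a sensor $m_0$ with $m_0(u_0)=1$ and put $Ku=m_0(u)\sum_jc_jb_j$. The functions
\[
\Phi_j(t,u)=\langle F(u)(t)-Ku(t),b_j\rangle
\]
are continuous, vanish at $t=0$, and depend only on $t$ and $u|_{[0,t]}$. For sensors $m$ and integers $k\ge0$ let
\[
z_{m,k}(t,u)=\frac1{k!}\int_0^ts^k\,m(u(t-s))\,ds .
\]
These moments determine the function $s\mapsto\mathbf 1_{s<t}\,u(t-s)$ a.e.\ on $[0,T]$. Since $u$ is continuous and $u(0)=u_0\ne0$, they determine $t$ and $u|_{[0,t]}$. They also vanish at $t=0$. By Lemma~\ref{sw}, each $\Phi_j$ is a uniform limit of polynomials without constant term in the $z_{m,k}$. Finally, $\dot z_{m,0}=m(u)$ and $\dot z_{m,k}=z_{m,k-1}$, so any finitely many of them are part of a system of the form \eqref{C1}.
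\end{proof}

We next introduce the wave packets. Fix a coordinate unit vector $\xi\in\R^2$. A \emph{packet} is a sequence $\psi_N=\re(\alpha_N(x)e^{\ii N\xi\cdot x})\in\VV_G$, indexed by large integers $N$, whose amplitudes $\alpha_N$ are supported in a fixed compact subset of $G$ and are bounded in every $C^s$. Differentiation and integration by parts give, for $s=0,1,2$,
\begin{equation}
\label{osc}
\|\psi_N\|_{W^{s,\infty}}\le CN^s,\qquad N^s|\langle h,\psi_N\rangle|\le C\|h\|_{W^{s,1}} .
\end{equation}
For smooth $h$ we can integrate by parts once more. Hence, by density,
\begin{equation}
\label{RL}
N^s\langle h,\psi_N\rangle\to0\quad\text{uniformly for $h$ in compact subsets of }W^{s,1}.
\end{equation}
Moreover $A\psi_N=-\Delta\psi_N$, so $N^{-1}(A-N^2)\psi_N$ is again a packet.

Let $a\in C_c^\infty(G)$ be real with $\int a^2=1$. The Gram-Schmidt procedure, applied to
\[
\sqrt2N^{-1}\nabla^\perp\big(a\sin(N\xi\cdot x)\big),\qquad-\sqrt2N^{-1}\nabla^\perp\big(a\cos(N\xi\cdot x)\big),
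\]
gives two orthonormal packets
\begin{equation}
\label{pair}
e_1=\sqrt2\,a\,\xi^\perp\cos(N\xi\cdot x)+\cdots,\qquad e_2=\sqrt2\,a\,\xi^\perp\sin(N\xi\cdot x)+\cdots,
\end{equation}
where the omitted terms have amplitudes $O(N^{-1})$ in every $C^s$. Taking several functions $a$ with disjoint supports, we get any finite number of orthonormal packets $e_k$. We suppress the index $N$.

Let $\Pi$ be the orthogonal projection onto the span of such a family. By \eqref{osc},
\begin{equation}
\label{Pi1}
\|\Pi u\|_{H^s}\le CN^s\|\Pi u\|_H\le C\|u\|_{H^s},\qquad s=0,1,2 .
\end{equation}
So $\Pi$ is bounded uniformly in $N$ on $H$, $V$, $\DD(A)$ and, by interpolation, on $\DD(A^{1/8})$. Write $(A-N^2)e_k=N\tilde e_k$ with packets $\tilde e_k$. Then
\[
A\Pi u-N^2\Pi u=N\sum_k\langle u,e_k\rangle\tilde e_k,\qquad \Pi Au-N^2\Pi u=N\sum_k\langle u,\tilde e_k\rangle e_k,
\]
and \eqref{osc} yields
\begin{equation}
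\label{Pi2}
\|A\Pi u-\Pi Au\|_V+N\|\Pi Au-N^2\Pi u\|_H\le C\|Au\|_H .
\end{equation}
We extend $\Pi A$ and $\Pi B$ to $H$ by
\[
\Pi Au=\sum_k\langle u,Ae_k\rangle e_k,\qquad\Pi B(u,u)=-\sum_k\langle u\cdot\nabla e_k,u\rangle e_k .
\]
In particular $\Pi A\in\UU$. For a parameter $\eta>0$ we define the rescaled amplitudes and their martingale parts by
\begin{equation}
\label{reg}
y_k=\frac{N^2}{\eta}\langle u,e_k\rangle,\qquad\mu_k(t)=\frac{N^2}{\eta}\int_0^t\langle g(s,u)\,d\WW,e_k\rangle .
\end{equation}
Each $y_k$ is a sensor. By \eqref{data} and \eqref{RL}, $y(0)\to0$ as $N\to\infty$. By \eqref{noise} and \eqref{osc}, the quadratic variation satisfies
\begin{equation}
\label{qv}
d\langle\mu_k\rangle\le C\eta^{-2}(1+\|Au\|_H^2)\,dt .
\end{equation}

The next lemma shows that the rest of the flow hardly disturbs the packets. It requires no bound on the force $\Pi\phi$ applied to them.

\begin{Lemma}
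\label{quiet}
Fix $\eta>0$. For each $N$ let $u$ solve \eqref{eq} up to a stopping time $\sigma\le T$, where $u$, $\phi$ and $\sigma$ depend on $N$. Suppose that $\|u\|_{\EE(\sigma)}$, $|y|$ and $\|(1-\Pi)\phi\|_V$ are bounded on $[0,\sigma]$ by a deterministic constant independent of $N$. Put $v=(1-\Pi)u$. Then, on $[0,\sigma]$,
\begin{enumerate}
\item $\|Au\|_H=\Op$ and $[\mu]=\Op$;
\item $\|\Pi Au\|_H\le\eta|y|+\op$ and $\|\Pi B(u,u)\|_H=\op$;
\item $N\langle B(u,v),e_k\rangle=\op$ for every $k$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Applying $1-\Pi$ to \eqref{eq}, we get for $t\le\sigma$
\begin{equation}
\label{mild}
v(t)=e^{-\nu tA}v(0)+\int_0^te^{-\nu(t-s)A}h(s)\,ds+Z(t),
\end{equation}
where
\begin{gather*}
h=(1-\Pi)(\phi-B(u,u))-\nu(A\Pi u-\Pi Au),\\
Z(t)=\int_0^te^{-\nu(t-s)A}\mathbf 1_{s\le\sigma}(1-\Pi)g(s,u)\,d\WW .
\end{gather*}
By \eqref{Pi1}, $\|A\Pi u\|_H\le C\eta|y|\le C$. Thus \eqref{B2} and \eqref{Pi2} give $\|A^{1/8}h\|_H\le C(1+\|Av\|_H)$. The maximal inequality for stochastic convolutions with a contraction semigroup \cite{DZ} and \eqref{noise} give
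\[
\E\sup_t\|AZ\|_H^2\le C\,\E\int_0^\sigma(1+\|Au\|_H^2)\,dt\le C .
\]
From \eqref{mild},
\[
\|Av(t)\|_H\le C+\sup_s\|AZ(s)\|_H+C\int_0^t(t-s)^{-7/8}\|Av(s)\|_H\,ds .
\]
The eighth convolution power of this kernel is bounded, and $\int_0^\sigma\|Av\|_H\,ds\le C$. Iterating the inequality, we find $\sup_{t\le\sigma}\|Av\|_H\le C(1+\sup_t\|AZ\|_H)$. Hence $\|Au\|_H=\Op$.

On the event $\{\sup_{t\le\sigma}\|Au\|_H\le R'\}$, the processes $\mu$ and $Z$ are unchanged if their integrands are multiplied by $\mathbf 1_{\|Au\|_H\le R'}$. The new integrands are bounded uniformly in $N$, the second one in $L_2(U,\DD(A))$. Kolmogorov's criterion gives $[\mu]=\Op$. The factorization method \cite{DZ}, with exponent $1/4>1/16$, gives $\|A^{17/16}Z\|_H=\Op$. The first assertion is proved, and the second follows from it by \eqref{B1}, \eqref{Pi1} and \eqref{Pi2}.

The integral of $h$ in \eqref{mild} is also $\Op$ in $\DD(A^{17/16})$, because $(t-s)^{-15/16}$ is integrable. This space is compactly embedded in $\DD(A)$. Moreover $v(0)\to u_0$ in $\DD(A)$, since $y(0)\to0$. So for each $\theta>0$ there is a compact subset of $\DD(A)$ which, for all large $N$, contains $v([0,\sigma])$ with probability at least $1-\theta$. The map $v\mapsto v\cdot\nabla v$ is continuous from $\DD(A)$ to $W^{1,1}$, and \eqref{RL} gives $N\langle B(v,v),e_k\rangle=\op$. Finally,
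\[
N|\langle B(\Pi u,v),e_k\rangle|\le CN\|\Pi u\|_H\|v\|_V\le CN^{-1}.\qedhere
\]
\end{proof}

The second step stores the memory $z$ in the fluid. Let $\mathcal C_2$ be the class of laws $F(u)=Ku+\Psi(u)$, where $K\in\UU$, and $\Psi$ maps $H$ into a finite dimensional subspace of $\VV_G$, is Lipschitz on bounded sets, depends only on $u|_G$, and satisfies $\Psi(0)=0$. These laws involve neither the time nor the past.

\begin{Lemma}
\label{memory}
The class $\mathcal C_2$ imitates every $F\in\mathcal C_1$.
\end{Lemma}

\begin{proof}
Let $F$ be given by \eqref{C1}, and fix $R,\delta$. We choose three parameters $\eta$, $n$ and $N$, in this order. Take $4d$ orthonormal packets and write the vector of amplitudes \eqref{reg} as
\[
y=(q,\ \zeta,\ c_1-1,\dots,c_d-1),\qquad q,\zeta\in\R^d,\quad c_j\in\mathbb C .
\]
Split $\mu=(\mu^q,\mu^\zeta,\mu^c)$ in the same way. The vector $q$ will copy $Mu$, the phase of $c_j$ will follow $nz_j$, and $\zeta_j$ will keep track of that phase divided by $n$.

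Fix a smooth compactly supported $\Lambda:\mathbb C\to\mathbb C$ with $\Lambda(e^\beta)=\beta$ for $|\beta|\le2$. Put $p=L\zeta+q$ and $\beta_j=\Lambda(c_je^{-\ii n\zeta_j})$. Define $X=(X^q,X^\zeta,X^c)\in\R^{4d}$ by
\[
X^q=N(Mu-q),\qquad X^\zeta_j=p_j+\frac Nn\im\beta_j,\qquad X^c_j=c_j(\ii np_j-N\re\beta_j),
\]
and set
\begin{equation}
\label{Fmem}
F'(u)=(1-\Pi)\big(Ku+Q(\zeta)\big)+\nu\Pi Au+\Pi B(u,u)+\frac{\eta}{N^2}\sum_kX_ke_k .
\end{equation}
The terms containing $Ku$ and $Mu$ belong to $\UU$. The others depend only on $u|_G$ and vanish at $u=0$. So $F'\in\mathcal C_2$. Testing \eqref{eq} with $e_k$, we see that along $u=u_{F'}$
\begin{equation}
\label{dy}
dy=X\,dt+d\mu .
\end{equation}

Let $z$ be the solution of the linear system in \eqref{C1} driven by this $u$, and let $\tau$ be as in Definition~\ref{imit}. There is $Y=Y(F,R)$ such that $|Mu|,|z|\le Y$ on $[0,\tau]$. Let $\sigma$ be the minimum of $\tau$ and the first time that one of the conditions
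\begin{equation}
\label{cons}
|q|<Y+1,\qquad|\zeta|<Y+1,\qquad c_je^{-\ii n\zeta_j}\in\{e^\beta:|\beta|<1\}\quad(1\le j\le d)
\end{equation}
fails. They hold at $t=0$ for large $N$, since $y(0)\to0$. On $[0,\sigma]$ we therefore have $e^{-1}\le|c_j|\le e$ and $|y|\le Y_1$, where $Y_1$ depends only on $Y$ and $d$. We fix $\eta$ so that $\nu\eta Y_1\le\delta/4$. For each fixed $n$, Lemma~\ref{quiet} applies on $[0,\sigma]$. We work on this interval, and the constants $C$ below depend on neither $n$ nor $N$.

The equation for $q$ in \eqref{dy} and Lemma~\ref{track} give
\begin{equation}
\label{q}
|q|\le Y+\op,\qquad\int_0^t(Mu-q)\,ds=\frac{q(t)-q(0)-\mu^q(t)}N=\op .
\end{equation}
For a continuous branch of $\log c_j$, It\^o's formula gives
\begin{equation}
\label{logc}
d\log c_j=(\ii np_j-N\re\beta_j)\,dt+d\kappa_j,\qquad\kappa_j(t)=\int_0^t\frac{d\mu_j^c}{c_j}-\frac12\int_0^t\frac{d\langle\mu_j^c,\mu_j^c\rangle}{c_j^2},
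\end{equation}
where the bracket is complex bilinear. By \eqref{qv} and $\int_0^\sigma\|Au\|_H^2\,dt\le R^2$,
\begin{equation}
\label{kappa}
\E\kappa^*\le C,\qquad\text{where }\kappa^*=\sup_{t\le\sigma}|\kappa(t)| .
\end{equation}
Also $[\kappa]=\Op$, by \eqref{qv} and $\|Au\|_H=\Op$. Since $d\beta_j=d\log c_j-\ii n\,d\zeta_j$, equations \eqref{dy} and \eqref{logc} yield
\[
d\beta_j=-N\beta_j\,dt+d\kappa_j-\ii n\,d\mu_j^\zeta .
\]
As $\beta(0)\to0$, Lemma~\ref{track} shows that $\beta=\op$.

Now take the imaginary part of $d\beta_j=d\log c_j-\ii n\,d\zeta_j$ and use only \eqref{logc}. Together with \eqref{q}, this gives
\[
\zeta(t)=\zeta(0)+\int_0^tp\,ds+\frac1n\im\big(\kappa(t)-\beta(t)+\beta(0)\big)
=\int_0^t(L\zeta+Mu)\,ds+\frac{\im\kappa(t)}n+\op .
\]
The noise has been divided by $n$. Gronwall's lemma gives $|\zeta-z|\le C\kappa^*/n+\op$.

We compare \eqref{Fmem} with \eqref{C1}. For fixed $n$, both $\Pi(Ku+Q(\zeta))$ and the last sum in \eqref{Fmem} are $O(N^{-1})$ in $H$. By the second assertion of Lemma~\ref{quiet} and the choice of $\eta$,
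\[
D+|\zeta-z|\le\frac{C\kappa^*}n+\frac\delta4+\op .
\]
By \eqref{kappa}, we can fix $n$ so that $\PP(C\kappa^*/n>\delta/4)\le\delta/2$ for all large $N$. Then take $N$ large. With probability at least $1-\delta$, we have $D(\sigma)<\delta$ and all of \eqref{cons} holds at time $\sigma$. On this event $\sigma=\tau$, so $F'$ is an $(R,\delta)$-imitation of $F$.
\end{proof}

The third step makes the law polynomial. A \emph{local mean} is a sensor of the form
\[
\ell(u)=\int a^2\,u\cdot\xi\,dx,
\]
with $a\in C_c^\infty(G)$, $\int a^2=1$, and $\xi$ a coordinate unit vector. Let $\mathcal P_k$ be the class of finite sums
\[
F(u)=\sum_jm_j(u)\,\ell_{j,1}(u)\cdots\ell_{j,k_j}(u)\,b_j,\qquad k_j\ge0,\quad\sum_jk_j\le k,
\]
where the $m_j$ are sensors, the $\ell_{j,i}$ are local means and $b_j\in\VV_G$. The index $k$ counts multiplications, and $\mathcal P_0=\UU$.

\begin{Lemma}
\label{poly}
The class $\bigcup_k\mathcal P_k$ imitates every $F=K+\Psi\in\mathcal C_2$.
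\end{Lemma}

\begin{proof}
The ball $\{\|u\|_V\le R\}$ is compact in $H$. The local means determine $u|_G$, and they vanish at $u=0$, as does $\Psi$. By Lemma~\ref{sw}, each coordinate of $\Psi$ is a uniform limit on this ball of polynomials without constant term in the local means. Hence some $F'\in\bigcup_k\mathcal P_k$ satisfies $\|F'-F\|_H<\delta$ on the ball, and then $D(\tau)<\delta$ surely.
\end{proof}

The last step has the advection term perform one of the multiplications.

\begin{Lemma}
\label{mult}
For $k\ge1$, the class $\mathcal P_{k-1}$ imitates every $F\in\mathcal P_k$.
\end{Lemma}

\begin{proof}
Fix $R,\delta$. We may assume that some term of $F$ has the form $m(u)\ell(u)\ell_2(u)\cdots\ell_i(u)b$ with $i\ge1$. Replacing the product $m(u)\ell(u)$ in this term by a real variable, we write
\[
F(u)=\Phi\big(u,m(u)\ell(u)\big).
\]
The map $\Phi$ is Lipschitz on bounded subsets of $H\times\R$, with values in a finite dimensional subspace of $\VV_G$. Let $e_1,e_2$ be the packets \eqref{pair} built from the function $a$ and the vector $\xi$ that define $\ell$. Then
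\begin{align}
\label{sweep}
\ell^N(u):=-\frac1N\langle B(u,e_1),e_2\rangle
&=2\int a^2\,(u\cdot\xi)\sin^2(N\xi\cdot x)\,dx+O(N^{-1}\|u\|_H)\nonumber\\
&=\ell(u)+O(N^{-1}\|u\|_V).
\end{align}
Let $y_1,y_2$ be as in \eqref{reg}, put $\ell_0=\ell(u_0)$, and define
\begin{align}
\label{Fmult}
F'(u)={}&(1-\Pi)\Phi\big(u,y_2+\ell_0m(u)\big)+\nu\Pi Au\nonumber\\
&+\frac\eta{N^2}\Big(N^{3/2}\big(m(u)-y_1\big)e_1-N(y_2+\ell_0y_1)e_2\Big).
\end{align}
Since $y_2+\ell_0m$ is a sensor and $1-\Pi$ preserves $\VV_G$, we have $F'\in\mathcal P_{k-1}$.

Let $u=u_{F'}$ and write $u=v+\eta N^{-2}(y_1e_1+y_2e_2)$. Put $r_j=\eta^{-1}N\langle B(u,v),e_j\rangle$. By the antisymmetry of $B$,
\[
\frac{N^2}\eta\langle B(u,u),e_1\rangle=N\big(r_1+y_2\ell^N(u)\big),\qquad
\frac{N^2}\eta\langle B(u,u),e_2\rangle=N\big(r_2-y_1\ell^N(u)\big).
\]
Testing \eqref{eq} with $e_1$ and $e_2$, we obtain
\begin{align}
dy_1&=N^{3/2}\big(m(u)-y_1\big)\,dt-N\big(y_2\ell^N(u)+r_1\big)\,dt+d\mu_1,\label{y1}\\
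dy_2&=N\big(y_1(\ell^N(u)-\ell_0)-y_2-r_2\big)\,dt+d\mu_2.\label{y2}
\end{align}

We claim that $y_2$ follows $\pi=m(u)(\ell(u)-\ell_0)$. There is $Y=Y(F,R)$ with $|m(u)|,|\pi|\le Y$ on $[0,\tau]$. Let $\sigma$ be the minimum of $\tau$ and the first time that $|y|\ge3Y+1$, and fix $\eta$ so that $\nu\eta(3Y+1)\le\delta/2$. For large $N$, Lemma~\ref{quiet} applies on $[0,\sigma]$. It gives $r_j=\op$ and $[\mu]=\Op$. By \eqref{holder}, the seminorms $[u]$, $[m(u)]$ and $[\pi]$ are $\Op$ as well.

Apply Lemma~\ref{track} to $y_1-m(u)$, with $\Gamma=N^{3/2}$. By \eqref{y1},
\begin{equation}
\label{y1b}
|y_1(t)-m(u(t))|\le Ye^{-N^{3/2}t}+\op .
\end{equation}
Since $|\ell(u(t))-\ell_0|\le C[u]\,t^{1/4}$ and $\sup_tt^{1/4}e^{-N^{3/2}t}\to0$, it follows from \eqref{sweep} and \eqref{y1b} that
\[
y_1(\ell^N(u)-\ell_0)=\pi+\op .
\]
We have $\pi(0)=0$ and $y_2(0)\to0$. So Lemma~\ref{track}, applied to $y_2-\pi$ with $\Gamma=N$, turns \eqref{y2} into $y_2=\pi+\op$. Equivalently,
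\[
y_2+\ell_0m(u)=m(u)\ell(u)+\op .
\]
In particular $|y|\le3Y+\op$, so $\PP(\sigma=\tau)\to1$. In \eqref{Fmult}, the term $\Pi\Phi$ is $O(N^{-1})$ and the second line is $O(N^{-1/2})$ in $H$. By the second assertion of Lemma~\ref{quiet},
\[
D\le C|y_2-\pi|+\nu\eta|y|+\op\le\frac\delta2+\op .
\]
Thus $F'$ is an $(R,\delta)$-imitation of $F$ for large $N$.
\end{proof}

We can now combine the four steps.

\begin{proof}[Proof of Theorem~\ref{main}]
For a class $\mathcal C$ of laws, put $I(\mathcal C)=\inf_{F'\in\mathcal C}\E\Theta(F',F)$. Since $F$ is non-exploding, $\E\Theta(F,F)=0$. By Lemma~\ref{transfer} and Lemmas~\ref{filter}, \ref{memory} and \ref{poly},
\[
\inf_kI(\mathcal P_k)\le I(\mathcal C_2)\le I(\mathcal C_1)=0 .
\]
By Lemmas~\ref{transfer} and \ref{mult}, $I(\mathcal P_{k-1})\le I(\mathcal P_k)$ for all $k\ge1$. Therefore $I(\UU)=I(\mathcal P_0)=0$.
\end{proof}

To prove Theorem~\ref{value}, we have to pass from adapted controls to feedback laws. We begin with a version of the continuity theorem of \cite{U}, proved in the same way.

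\begin{Lemma}
\label{cont}
Let $\phi_n,\phi\in\AAA$ with $\sup_t\|\phi_n-\phi\|_H\to0$ in probability. Suppose that $\LL$ is bounded, or that \eqref{growth} holds and all these controls lie in one $\AAA_\rho$. Then $J(\phi_n)\to J(\phi)<\infty$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{stab} up to the first time that the $\EE$ norm of $u_{\phi_n}$ or $u_\phi$ reaches $R$, or $\|\phi_n-\phi\|_H$ reaches $\delta$. Letting $n\to\infty$, $\delta\to0$ and $R\to\infty$, we get $\|u_{\phi_n}-u_\phi\|_{\EE(T)}\to0$ in probability. So the suprema in \eqref{cost} converge in probability, which settles the case of bounded $\LL$.

For controls in $\AAA_\rho$, the computation in the proof of \cite[Theorem 3.2]{KUZ} gives
\[
d\log(1+\|u\|_V^2)\le C\big(1+\rho^2+\|u\|_H^2\|u\|_V^2\big)\,dt+d\mathcal M,
\]
with a martingale satisfying $d\langle\mathcal M\rangle\le C\,dt$. The energy estimate for $\|u\|_H^4$ gives $\E\int_0^T\|u\|_H^2\|u\|_V^2\,dt\le C(\rho)$. Hence $\E\sup_t\log(1+\|u\|_V^2)\le C(\rho)$. By \eqref{growth}, the suprema in \eqref{cost} are bounded in $L^{1/(1-\epsilon)}(\Omega)$, and so are uniformly integrable.
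\end{proof}

\begin{Lemma}
\label{dp}
Assume \eqref{growth}. For $\phi\in\AAA_\rho$ and $\delta>0$ there are $\rho'<\rho$ and a feedback law $F$, bounded by $\rho'$ in $H$, such that $J(F)\le J(\phi)+\delta$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{cont}, we may multiply $\phi$ by a constant close to $1$ and assume that $\phi\in\AAA_{\rho'}$ with $\rho'<\rho$. Let $t_j=jT/n$, and let $\Sigma$ be a finite subset of the closed ball of radius $\rho'$ in $H_G$. To $\Sigma$-valued, $\mathcal F_{t_j}$-measurable decisions $\alpha_j$, $0\le j<n$, we associate the control that moves linearly from $\alpha_{j-1}$ to $\alpha_j$ on $[t_j,t_{j+1}]$, where $\alpha_{-1}=\alpha_0$. Take $\alpha_j$ to be a point of $\Sigma$ nearest to $\phi(t_j)$. For large $n$ and suitable $\Sigma$, this control is uniformly close to $\phi$ in probability. By Lemma~\ref{cont} again, we may assume that $\phi$ itself has this form.

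Put $h_j=(u|_{[0,t_j]},\alpha_0,\dots,\alpha_{j-1})$. By the Markov property of \eqref{eq} with deterministic forces, the conditional law of $h_{j+1}$ given $\mathcal F_{t_j}$ is a Borel kernel $\mathcal Q_j(\cdot\,|h_j,\alpha_j)$, which does not depend on how the decisions are made. Define
\[
J_n(h_n)=\sup_t\varphi(\LL[t,u(t),\phi(t)]),\qquad J_j(h)=\min_{\alpha\in\Sigma}\int J_{j+1}(h')\,\mathcal Q_j(dh'|h,\alpha).
\]
For any decisions, $J_j(h_j)\le\E(J_{j+1}(h_{j+1})|\mathcal F_{t_j})$, with equality if $\alpha_j$ is the first minimizer in a fixed ordering of $\Sigma$. The control $\phi^*$ defined by these minimizers therefore satisfies $J(\phi^*)=J_0(u_0)\le J(\phi)$. By recursive substitution, its decisions have the form $\alpha_j=\gamma_j(u_{\phi^*}|_{[0,t_j]})$ with Borel maps $\gamma_j:C([0,t_j];V)\to\Sigma$.

Let $\theta>0$. By inner regularity, there are compact sets $E_{j,\alpha}\subset\gamma_j^{-1}(\alpha)$ such that, with probability at least $1-\theta$, we have $u_{\phi^*}|_{[0,t_j]}\in\bigcup_\alpha E_{j,\alpha}$ for all $j$. For each $j$ these sets are disjoint and compact in $C([0,t_j];H)$. Using the distance of that space and a small $r>0$, put
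\[
\tilde\gamma_j(u)=\sum_{\alpha\in\Sigma}\big(1-r^{-1}\operatorname{dist}(u,E_{j,\alpha})\big)_+\,\alpha .
\]
At most one term is nonzero. So $\tilde\gamma_j$ is Lipschitz, is bounded by $\rho'$, and equals $\gamma_j$ on $\bigcup_\alpha E_{j,\alpha}$. The decisions $\tilde\gamma_j(u|_{[0,t_j]})$ define a feedback law $F$ bounded by $\rho'$. By pathwise uniqueness and induction on $j$, $\phi_F=\phi^*$ with probability at least $1-\theta$. Lemma~\ref{cont} gives $J(F)\to J(\phi^*)$ as $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{value}]
In both parts the inequality $\ge$ is clear. Let $\phi\in\AAA_\rho$ and $\delta>0$, and take $F$ from Lemma~\ref{dp}. Theorem~\ref{main} gives $K_n\in\UU$ with $\sup_t\|\phi_{K_n}-\phi_F\|_H\to0$ in probability. Since $\rho'<\rho$, the probability of the event $\{\sup_t\|\phi_{K_n}\|_H<\rho\}$ tends to $1$. On this event the laws $K_n$ and $S_\rho\circ K_n$ produce the same solution and the same control. By Lemma~\ref{cont},
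\[
J(S_\rho\circ K_n)\to J(F)\le J(\phi)+\delta .
\]
A diagonal choice proves the second part.

If $\LL$ is bounded, Lemma~\ref{cont} also gives $J(K_n)\to J(F)$. So $\inf_{\UU}J\le\inf_{\AAA_\rho}J$ for every $\rho$. For any $\phi\in\AAA$, the same lemma gives $J(S_\rho\phi)\to J(\phi)$ as $\rho\to\infty$. This proves the first part.
\end{proof}

We close with an example. It shows that the infimum over $\UU$ need not be attained, in contrast with the compact classes of \cite{U}, and that both theorems need the advection term.

\begin{Proposition}
\label{sharp}
Let $b\in\VV_G$ with $\|b\|_H=1$, let the noise be $b\,dW$ with a scalar Brownian motion $W$, and let
\[
\LL[t,u,\phi]=1\wedge\big\|\phi-\sin(\langle u,b\rangle)\,b\big\|_H .
\]
\begin{enumerate}
\item For the SNSE, $\inf_{K\in\UU}J(K)=0$, but $J(K)>0$ for every $K\in\UU$.
\item If $B$ is deleted from \eqref{eq}, then $\min_{\phi\in\AAA}J(\phi)=0<\inf_{K\in\UU}J(K)$.
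\end{enumerate}
\end{Proposition}

\begin{proof}
For both equations, the law $F(u)=\sin(\langle u,b\rangle)b$ has cost zero. Along any solution, $X=\langle u,b\rangle$ is a continuous semimartingale with martingale part $W$.

1. The infimum is zero by Theorem~\ref{value}. If $J(K)=0$, then $\langle Ku_K,b\rangle=\sin X$ on $[0,T]$ a.s. Comparing martingale parts gives $\cos X=\langle Kb,b\rangle$. So $X$ takes values in a discrete set and is constant, a contradiction.

2. Suppose that $J(K_n)\to0$. Then $\sup_t\|K_nu_{K_n}-F(u_{K_n})\|_H\to0$ in probability. The noise cancels in the equation for $u_{K_n}-u_F$, and Gronwall's lemma gives $\sup_t\|u_{K_n}-u_F\|_H\to0$ in probability. Let $X=\langle u_F,b\rangle$. For each $t$, the Gaussian variables $\langle u_{K_n}(t),b\rangle$ and $\langle K_nu_{K_n}(t),b\rangle$ converge in probability to $X(t)$ and $\sin X(t)$, which are therefore Gaussian. Being bounded, $\sin X(t)$ is deterministic. Then $X(t)$ is a Gaussian variable with countably many values, so it is deterministic too. Thus $X=\E X$ has finite variation, again a contradiction.
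\end{proof}

\section{Appendix}

\begin{Lemma}
\label{stab}
Let $u,u'$ solve \eqref{eq} up to a stopping time $\sigma\le T$, with forces $\phi,\phi'$. Suppose that $\|u\|_{\EE(\sigma)},\|u'\|_{\EE(\sigma)}\le R$ and
\[
\|\phi(t)-\phi'(t)\|_H\le\delta+C_1\sup_{s\le t}\|u(s)-u'(s)\|_H,\qquad t<\sigma .
\]
Then $\E\|u-u'\|_{\EE(\sigma)}^2\le C(R,C_1)\,\delta^2$.
\end{Lemma}

\begin{proof}
Put $w=u-u'$, $X(t)=\sup_{s\le t}\|w(s)\|_V^2$ and $\mathcal R=1+\|Au\|_H^2+\|Au'\|_H^2$. We have $B(u,u)-B(u',u')=B(w,u)+B(u',w)$. It\^o's formula, \eqref{B1} and \eqref{noise} give
\[
d\|w\|_V^2+\nu\|Aw\|_H^2\,dt\le C(\mathcal RX+\delta^2)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le C\|w\|_V^4\,dt .
\]
By the BDG and Young inequalities, for stopping times $\sigma_a\le\sigma_b\le\sigma$,
\[
\E\Big(X(\sigma_b)+\int_{\sigma_a}^{\sigma_b}\|Aw\|_H^2\,dt\Big)\le C_0\,\E\Big(X(\sigma_a)+\int_{\sigma_a}^{\sigma_b}(\mathcal RX+\delta^2)\,dt\Big).
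\]
We conclude as in the stochastic Gronwall lemma of \cite{GZ}. Since $\int_0^\sigma\mathcal R\,dt\le T+2R^2$, stopping times divide $[0,\sigma]$ into a bounded number of intervals on which $C_0\int\mathcal R\,dt\le1/2$. On each of them the term $\mathcal RX$ is absorbed by the left side, and iteration gives the claim.
\end{proof}

\begin{Lemma}
\label{track}
Let $\Gamma>0$ and $\beta(t)=\beta(0)+\Gamma\int_0^t(r-\beta)\,ds+\mu(t)-\mu(0)$. Then
\[
|\beta(t)|\le e^{-\Gamma t}|\beta(0)|+\sup_{s\le t}|r(s)|+2\,\Gamma^{-1/4}[\mu].
\]
\end{Lemma}

\begin{proof}
Variation of constants gives
\[
\beta(t)=e^{-\Gamma t}\big(\beta(0)+\mu(t)-\mu(0)\big)+\Gamma\int_0^te^{-\Gamma(t-s)}\big(r(s)+\mu(t)-\mu(s)\big)\,ds .
\]
Now use $|\mu(t)-\mu(s)|\le[\mu](t-s)^{1/4}$.
\end{proof}

\begin{Lemma}
\label{sw}
Let $\mathcal Z$ be a family of continuous real functions on a compact metric space. Let $\Phi$ be a continuous real function such that $\Phi(x)=\Phi(x')$ whenever $z(x)=z(x')$ for all $z\in\mathcal Z$. If $\Phi$ and all members of $\mathcal Z$ vanish at a common point, then $\Phi$ is a uniform limit of polynomials without constant term in members of $\mathcal Z$.
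\end{Lemma}

\begin{proof}
Identify the points that $\mathcal Z$ does not separate. The quotient is a compact Hausdorff space, on which the Stone-Weierstrass theorem gives polynomials converging uniformly to $\Phi$. Evaluating them at the common zero shows that their constant terms tend to zero, so these terms may be dropped.
\end{proof}

\end{document}
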